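# Sieve Value Function Iteration in Large Fleets: When Least-Squares Error Bounds Are Dimension-Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sieve value function iteration is justified in the sup norm but implemented by least squares on randomly drawn states. This paper closes that gap for fleets of $J$ independent units, of which at most $m$ are replaced per period. Each unit must have bounded transition densities and one-period maximal correlation $\rho<1$. Payoffs may be any square-integrable function of the whole state. The Bellman operator is then a contraction in a norm equivalent to the mean-square norm. The equivalence constant is roughly exponential in $m/(1-\rho)$ but does not depend on $J$. As a result: (a) the mean-square Bellman residual bounds the error of any approximation, and (b) given a rich enough sieve and enough draws, the least-squares iteration converges globally to a nearly best approximation. For identical, finite, irreducible units and $m=1$, the best constant in a residual bound is bounded, polynomial or exponential in $J$, and it is bounded exactly when $\rho<1$. The contraction extends to networks that satisfy a log-Sobolev inequality, and it yields approximate equilibria of finite horizon games with sequential moves.

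**Keywords:** Large state space, Sieve approximation, Value function iteration, Hypercontractivity.

**JEL Codes:** C61, C63, C73.

## 1 Introduction

A firm with $J$ machines, each in one of $q$ conditions, faces $q^J$ states. Economists usually handle such problems by drawing a few thousand states, regressing the right side of the Bellman equation on polynomials, and repeating until the coefficients settle. They then judge the result by the size of the residuals.

Arcidiacono, Bayer, Bugni, and James (2012), henceforth ABBJ, develop this approach under the name sieve value function iteration (SVFI). They apply it to a fleet of buses in which at most one engine is replaced per period. Their theory needs a metric in which the Bellman operator contracts and which is comparable to the criterion being minimized (their Assumptions A.1 and A.2). The operator contracts in the sup norm, while the criterion is a sum of squares. Passing from one to the other costs the square root of the number of states, so the guarantee deteriorates exponentially in $J$. Their analysis also takes the convergence of the iteration as given, although such iterations can diverge (Tsitsiklis and Van Roy 1996).

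This paper shows that the limit on replacements per period removes both difficulties, provided that each unit moves with some noise. Suppose that the units are independent, with bounded transition densities and one-period maximal correlation below one. Draw states from the stationary law of the unmanaged fleet. For arbitrary square-integrable payoffs, I establish the following.

1. *Contraction:* the Bellman operator has modulus $\beta$ in a norm that is within a factor $D$ of the mean-square norm. The factor $D$ depends on neither $J$, $\beta$, nor the payoffs.

2. *Feasible error bound:* the mean-square residual of any candidate function bounds its error, and the loss from acting on it, with constants free of $J$.

3. *Convergence and rates:* with a rich enough sieve and enough draws, the least-squares iteration of ABBJ converges from every starting point with high probability. For finite units with stationary probabilities bounded below, relative accuracy $\delta$ requires only interactions of order $O(\ln\frac{2}{\delta(1-\beta)})$.

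4. *Iteration of the Bellman operator:* for the same finite units, $O(\ln J)$ iterations turn mean-square accuracy into accuracy at every state.

5. *Classification:* for identical, finite, irreducible units with one replacement per period, the correlation condition is also necessary. When it fails, no way of drawing states gives a residual bound that is uniform in $J$.

The first two results also hold for interacting binary units whose dynamics satisfy a log-Sobolev inequality. I further apply the method to finite horizon games with sequential moves, the application that ABBJ propose in their conclusion, and to estimation.

The difficulty is that the agent sees all $J$ units, may replace any one of them, and does so indefinitely. A union bound over her choices loses a factor $J$ in every period. The proof instead shows that the *best* of her choices still improves the integrability of a function. The losses in successive periods then form a convergent product.

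The closest earlier result is Tsitsiklis and Van Roy (1999). They prove a mean-square contraction for optimal stopping, where the agent cannot steer the state. Goldys and Gozzi (2006) use an invariant measure in a similar way for controlled diffusions in Hilbert space. For general control problems, Munos and Szepesvári (2008) and Farahmand, Munos, and Szepesvári (2010) bound errors in terms of concentrability coefficients, which they take as given. Kristensen, Mogensen, Moon, and Schjerning (2021) analyze sieves in the sup norm. Van der Laan and Kallus (2026) obtain global convergence by reweighting and annealing. They assume that the sieve contains the solution and that its sup norm is controlled by its mean-square norm. Neither assumption is used here. Rust (1997) avoids the curse of dimensionality through a bound on the *joint* transition density, which Bray (2022) shows to exclude many persistent state variables. Here only the density of each unit is bounded.

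The tools are borrowed. They are the tensorization of hypercontractive inequalities (Beckner 1975), the iteration of exponents of Moser (1960), and low-order approximation on product spaces (Linial, Mansour, and Nisan 1993). The contribution is the inequality for the controlled fleet and its consequences.

Section 2 sets out the decision problem. Sections 3 and 4 treat infinite and finite horizons, Section 5 treats estimation, and Section 6 concludes. All proofs are in the appendix.

## 2 The dynamic decision problem

In each period the agent observes a state $x$ in a standard Borel space $X$ and a vector of taste shocks $\varepsilon$. She chooses $a$ from a finite set $A$ with $|A|\ge2$ and receives $u(x,a)+\varepsilon(a)$. The next state is drawn from $P_a(x,\cdot)$. The shock vector is independent of the past and of the current state. Its law is fixed but arbitrary, and it may be identically zero. The discount factor is $\beta\in(0,1)$.

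Write $P_af(x)$ for the expectation of $f$ under $P_a(x,\cdot)$. The integrated value function $V$ is the fixed point of

$$\Gamma f(x)=E\max_{a\in A}\{u(x,a)+\varepsilon(a)+\beta P_af(x)\}.\tag{2.1}$$

One action, written $\emptyset$, is passive. A function $\theta$ induces the decision rule $a_\theta(x,\varepsilon)$ that attains the maximum in (2.1) for $f=\theta$. Ties are broken by a fixed order in which $\emptyset$ comes first. The value of following this rule forever is $V^\theta$.

## 3 Approximation in infinite horizon problems

### 3.1 Approximating the value function

Let $\mu$ be the stationary law of $P_\emptyset$. Write $\|f\|_r$ for the norm of $L^r(\mu)$, and $\|f\|=\|f\|_2$. Errors propagate through the operator

$$Mf(x)=\max_{a\in A}|P_af(x)|.$$

This operator is subadditive, and $|f|\le g$ implies $Mf\le Mg$. Moreover,

$$|\Gamma f-\Gamma g|\le\beta M(f-g).\tag{3.1}$$

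The function $M(\theta-V)$ bounds the error in every choice-specific value. With standard logit shocks, $2M(\theta-V)$ bounds the error in every log choice probability. I call $\|M(\theta-V)\|$ the *decision error* of $\theta$.

### 3.2 Assumptions

**Assumption A.1.** $U\equiv\|\max_a|u(\cdot,a)|\|<\infty$ and $E\max_a|\varepsilon(a)|<\infty$.

**Assumption A.2.** The transitions take one of the following two forms.

**(F) Fleet.** $X=X_1\times\dots\times X_J$, and each action is a set of at most $m$ units. Given the state and the action, the units move independently. Unit $j$ follows $R_j(x_j,\cdot)$ if $j\in a$ and $K_j(x_j,\cdot)$ otherwise. The kernel $K_j$ has a stationary law $\mu_j$, and $\mu=\otimes_j\mu_j$. For some $\kappa\ge1$ and $\rho\in[1/2,1)$:

- (a) all the laws $K_j(x_j,\cdot)$ and $R_j(x_j,\cdot)$ have densities at most $\kappa$ with respect to $\mu_j$;
- (b) $\|K_jh\|\le\rho\|h\|$ for every $h\in L^2(\mu_j)$ with mean zero.

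In this case set

$$C=\Big(\frac{3\kappa^2}{1-\rho}\Big)^{m/2},\qquad p=\frac2{1+\vartheta},\qquad \vartheta=\frac{1-\rho}{8\ln(3\kappa)}.$$

**(N) Network.** $X=\{0,1\}^J$, and $x^j$ denotes $x$ with unit $j$ switched. The agent switches at most one unit. The state then evolves for one unit of time under the generator

$$Lf(x)=\sum_jc_j(x)\,[f(x^j)-f(x)],\qquad c_j(x)\ge c>0,$$

which is reversible with respect to $\mu$. For some $\chi>0$ and all $f$,

$$\chi\,E_\mu\big[f^2\ln(f^2/\|f\|^2)\big]\le\langle f,-Lf\rangle.$$

In this case set $C=1+c^{-1/2}$ and $p=1+e^{-2\chi}$.

In both cases $1<p<2$. Define

$$D=C^{p/(2-p)}.$$

None of $C$, $p$ and $D$ involves $J$.

**Assumption A.3.** The sieve $\Theta$ is a linear space with an orthonormal basis $W_1,\dots,W_n$ in $L^2(\mu)$, and $\|W_i\|_4\le B$. For some $\eta$ with $0<\eta\le(1-\beta)/(4D)$,

$$\|Mf\|\le\eta\|f\|\quad\text{for every } f \text{ orthogonal to }\Theta.\tag{3.2}$$

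**Assumption A.4.** The states $x^{(1)},\dots,x^{(N)}$ are independent draws from $\mu$. For some $\alpha\in(0,1)$,

$$\frac N{\ln(2N|A|)}\ge n^5\Big(\frac{16DB}{\alpha\eta}\Big)^4.$$

Assumption A.1 requires no smoothness, symmetry or additivity across units.

In case (F), the units may differ from one another, and every one of them may be persistent. Condition (a) holds for finite units whose stationary probabilities are at least $1/\kappa$. The restriction $\rho\ge1/2$ is only a normalization. Case (N) includes a planner who intervenes in a network of agents that revise their choices by a myopic logit rule. With symmetric interactions that are weak in Dobrushin's sense, and bounded fields, $\chi$ does not depend on $J$ (Marton 2019).

Assumption A.3 says that whatever the sieve omits has little effect on expectations one period ahead. It does not involve the payoffs, and Theorem 3.3 verifies it for fleets. I have not tried to optimize the exponents in Assumption A.4.

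**Example 3.1** (Buses with a maximal mileage). Take the fleet of ABBJ, with exponential mileage increments $\zeta$ of rate $\lambda$ and $m=1$. Suppose in addition that an engine is retired on reaching mileage $\bar x$. Next period's mileage is then $(x_j+\zeta)\bmod\bar x$, or $\zeta\bmod\bar x$ after a replacement. The law $\mu$ is uniform on $[0,\bar x)^J$, and $K_j$ is diagonal in the Fourier basis. Case (F) holds with

$$\kappa=\frac{\lambda\bar x}{1-e^{-\lambda\bar x}},\qquad \rho=\max\Big\{\tfrac12,\ \big(1+(2\pi/(\lambda\bar x))^2\big)^{-1/2}\Big\}.$$

### 3.3 The iterative procedure

Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\Theta$. Let $\hat\Pi f$ be the least-squares fit of $f$ on the $N$ sampled states. The following procedure is Eq. (6.5) of ABBJ.

**Algorithm 3.1.** Choose any $\theta_0\in\Theta$. Holding the sample fixed, iterate $\theta_{i+1}=\hat\Pi\Gamma\theta_i$.

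### 3.4 Properties of the approximation

The results rest on one inequality.

**Lemma 3.1.** *Under Assumption A.2, $\|Mf\|\le C\|f\|_p$. Furthermore, for every $t\ge1$,*

$$\|M^tf\|\le\|M^tf\|_{r_t}\le D\|f\|,\qquad r_t=2(2/p)^t.$$

For example, start from $\mu$ and take a set of states with $\mu$-probability $w$. No strategy can place the state in that set at any given date with probability above $D\sqrt w$.

Define the norm $\|f\|_M=\sup_{t\ge0}\|M^tf\|$, where $M^0f=|f|$.

**Theorem 3.1.** *Under Assumptions A.1–A.2, the following hold for all $f,g,\theta\in L^2(\mu)$.*

1. *$\|f\|\le\|f\|_M\le D\|f\|$ and $\|\Gamma f-\Gamma g\|_M\le\beta\|f-g\|_M$.*

2. *With $r=\Gamma\theta-\theta$,*
$$\frac{\|r\|}{1+D}\le\|\theta-V\|\le\frac{D\|r\|}{1-\beta},\qquad \|V-V^\theta\|\le\frac{2D}{1-\beta}\min\{\|r\|,\|M(\theta-V)\|\}.$$

3. *Suppose that $X$ is finite and $\mu(x)\ge\kappa^{-J}$ for all $x$. If $k\ge\ln J/\ln(2/p)$, then*
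$$\max_x|\Gamma^k\theta(x)-V(x)|\le\kappa D\beta^k\|\theta-V\|.$$

Part 1 supplies the metric that the theory of ABBJ requires. Part 2 applies to any $\theta$, including a neural network, and its right side can be estimated. If $\|r\|_4\le\bar r$, take $N'$ fresh draws from $\mu$. By Chebyshev's inequality, $\|r\|^2$ exceeds the average squared residual by at most $\bar r^2/\sqrt{\alpha N'}$, with probability at least $1-\alpha$.

**Theorem 3.2.** *Under Assumptions A.1–A.4, the following hold with probability at least $1-\alpha$.*

1. *The map $\hat\Pi\Gamma$ has a unique fixed point $\hat\theta\in\Theta$. From every starting point,*
$$\|\theta_i-\hat\theta\|\le\frac{5D}{1-\beta}\Big(\frac{1+\beta}2\Big)^i\|\theta_0-\hat\theta\|.$$

2. *With $e=\min_{\theta\in\Theta}\|\theta-V\|$,*
$$\|\hat\theta-V\|\le\Big(1+\frac{7D\eta}{1-\beta}\Big)e,\qquad \|M(\hat\theta-V)\|\le\frac{6D\eta}{1-\beta}\,e.$$

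As $\eta$ falls, SVFI does as well as a regression on the unknown value function itself. The decision error carries an extra factor $\eta$, so it can be small even when $V$ is too irregular for the sieve to fit.

**Theorem 3.3.** *Suppose that Assumptions A.1 and A.2(F) hold.*

1. *Let $H_j$ be a finite-dimensional space of mean-zero functions in $L^2(\mu_j)$. Suppose that $\|K_jh\|$ and $\|R_jh\|$ are at most $\omega\|h\|$ for every mean-zero $h$ orthogonal to $H_j$. Let $\Theta$ contain the constants and all products of at most $d$ functions from distinct spaces $H_j$. Then (3.2) holds with*
$$\eta=C\max\{\rho^{(d+1)/2},\,2d\omega\}.$$

2. *Let each $X_j$ be finite, with stationary probabilities at least $1/\kappa$. Let $\Theta$ be spanned by the functions of at most $d$ units. For any $\delta,\alpha\in(0,1)$, one can choose*
$$d=O\Big(\ln\frac2{\delta(1-\beta)}\Big),\qquad n,N\le(2J)^{O(d)},$$
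*so that, with probability at least $1-\alpha$, Algorithm 3.1 converges and $\|M(\hat\theta-V)\|\le\delta U$. The implicit constants depend only on $(\kappa,\rho,m,\alpha)$.*

Part 1 covers the ordinary polynomials that ABBJ use. In Example 3.1, $K_j$ and $R_j$ are compact and polynomials are dense. Hence $\omega\to0$ as the degree allowed in $H_j$ grows. Polynomials of total degree $k$ therefore satisfy (3.2) with $\eta\to0$ as $k\to\infty$, uniformly in $J$. For the Legendre basis, $n\le(J+1)^k$ and $B\le3^{k/2}$. At any fixed accuracy, the required sample is polynomial in the size of the fleet.

### 3.5 Necessity of the correlation condition

Consider identical units on a finite set with at least two points. Let the passive kernel $K$ be irreducible, and let $\rho(K)$ be its norm on mean-zero functions. The agent may replace any one unit, or none. A replaced unit is drawn from a fixed law $R$. There are no taste shocks.

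Let $\Lambda_J$ be the infimum of the constants $\Lambda$ for which *some* sampling law $\nu$ on $X$ satisfies

$$(1-\beta)\,E_\mu[V-V^\theta]\le\Lambda\,\|\Gamma\theta-\theta\|_{L^2(\nu)}\quad\text{for all }u,\ \beta,\ \theta.\tag{3.3}$$

**Theorem 3.4.** *There are constants $c_1,c_2>0$, depending only on $(K,R)$, such that for all large $J$:*

1. *if $\rho(K)<1$, then $\Lambda_J\le c_2$;*
2. *if $\rho(K)=1$ and $K$ is aperiodic, then $c_1\sqrt J\le\Lambda_J\le J^{c_2}$;*
3. *if $K$ is periodic, then $e^{c_1J}\le\Lambda_J\le e^{c_2J}$.*

*Furthermore, let $\rho<1$ be such that $\ell=\lfloor1/(8(1-\rho))\rfloor\ge17$. There are two-state units with $\kappa=2$ and $\rho(K)=\rho$ for which $\Lambda_J\ge e^{\ell/16}/6$ whenever $J\ge\ell$.*

For fixed $\kappa$ and $m$, $\ln D$ is of order $(1-\rho)^{-1}\ln\frac1{1-\rho}$. By the last statement, this order cannot be improved by more than the logarithmic factor.

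## 4 Approximation in finite horizon dynamic problems

The finite horizon argument allows several players. There are $H$ players and $T$ dates. At date $t$, a predetermined player $i(t)$ observes $(x,\varepsilon)$ and chooses from $A_t\subseteq A$. Each player $i$ receives $u_t^i(x,a)$, and the mover also receives $\varepsilon(a)$. All players discount by $\beta<1$. Suppose that

$$\bar U\equiv\max_{i,t}\big\|\max_a|u_t^i(\cdot,a)|\big\|+E\max_a|\varepsilon(a)|<\infty.$$

**Algorithm 4.1.** Set $\theta^i_{T+1}=0$ for every $i$. For $t=T,\dots,1$:

1. Let $a_t(x,\varepsilon)$ maximize $u_t^{i(t)}(x,a)+\varepsilon(a)+\beta P_a\theta^{i(t)}_{t+1}(x)$ over $A_t$.
2. For each $i$, let $f_t^i(x)=E[u_t^i(x,a_t)+1\{i=i(t)\}\varepsilon(a_t)+\beta P_{a_t}\theta^i_{t+1}(x)]$.
3. Draw a fresh sample of $N$ states and set $\theta_t^i=\hat\Pi f_t^i$.

Let $V_t^i$ be the value to player $i$ from date $t$ when everyone follows these rules. Let $\bar V_t^i$ be her value when she instead responds optimally to the rules of the others.

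**Theorem 4.1.** *Under Assumptions A.2–A.4, with probability at least $1-HT\alpha$,*

$$\|\bar V_t^i-V_t^i\|\le\frac{8D^2\bar U\eta}{(1-\beta)^2}\quad\text{for all } i \text{ and } t.$$

With one player, this bounds the loss relative to exact backward induction. With several players, it bounds the gain from any deviation. It does not assert that the computed strategies are close to those of the exact equilibrium.

## 5 Estimation

Suppose that the shocks are standard logit and the transitions are known. Payoffs are indexed by a parameter $\pi$ on a grid with $G$ points. Run Algorithm 3.1 at each point to obtain $\hat\theta_\pi$.

The data $(x_i,a_i)$, $i\le I$, are independent of the simulation draws. Each $x_i$ is the state at some fixed date of a process that starts from $\mu$ and follows an arbitrary strategy. Observations may be dependent. Let $Q_I(\pi)$ be the exact average log-likelihood of the choices. Let $\hat\pi$ maximize the same criterion with $\hat\theta_\pi$ in place of $V_\pi$.

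**Theorem 5.1.** *Suppose that Assumptions A.1–A.2 hold at every grid point. Condition on simulation draws for which $\|M(\hat\theta_\pi-V_\pi)\|\le\delta$ for every $\pi$. Then, with probability at least $1-\alpha$,*

$$Q_I(\hat\pi)\ge\max_\pi Q_I(\pi)-4DG\delta/\alpha.$$

Consider the finite fleets of Theorem 3.3, with $\beta$ fixed, $U$ bounded, and $G$ polynomial in $I$. Interactions of order $O(\ln I)$, with enough draws, then make this gap $o_p(1/I)$, however fast $J$ grows with $I$.

## 6 Conclusion

When each unit moves with noise and only a bounded number are replaced at once, least squares on random states is a valid way to solve the Bellman equation and to check a solution. The constants depend on the persistence of the units and on the number of simultaneous replacements. They do not depend on the size of the fleet.

The results have four limits:

- The constant $D$ is a worst case over payoffs and is too large for numerical use when $\rho$ is near one.
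- The cost in Theorem 3.3 is polynomial in $J$ at each accuracy, but the exponent grows with the accuracy.
- The passive chain must have a stationary law. The design of ABBJ is therefore covered only after adding a maximal mileage.
- For networks, I prove Theorem 3.1 but do not show that low-order polynomials satisfy Assumption A.3.

## Appendix A Technical appendix

Besides textbook tools, the proofs use four published results.

- **(I)** On a probability space, for $1<p\le2$, $(Eh)^2+(p-1)\|h-Eh\|_p^2\le\|h\|_p^2$ (Ricard and Xu 2016, Theorem 1).
- **(II)** For $1\le p\le2$, the $L^p\to L^2$ norm of a tensor product of integral operators is at most the product of their norms (Beckner 1975, Lemma 2).
- **(III)** In case (N), $\|e^{tL}f\|_q\le\|f\|_2$ whenever $2\le q\le1+e^{4\chi t}$. This is Gross's theorem; see Diaconis and Saloff-Coste (1996, Theorem 3.5).
- **(IV)** For independent mean-zero $Z_i$ and $1\le r\le2$, $E|\sum_iZ_i|^r\le2\sum_iE|Z_i|^r$ (von Bahr and Esseen 1965).

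**Lemma A.1.** *In case (F), let $s=(1-\rho)/(2\kappa^2)$ and define*

$$S_jh=\big(K_jh,\ \sqrt s\,(R_j-K_j)h\big)\in L^2(\mu_j)\oplus L^2(\mu_j),\qquad S=\otimes_jS_j.$$

1. *$\|S_jh\|\le\|h\|_p$.*
2. *$S_j1$ is a unit vector. If $h$ has mean zero, then $S_jh\perp S_j1$ and $\|S_jh\|^2\le\rho\|h\|^2$.*
3. *$\|Mf\|\le C\|Sf\|$.*

*Proof.* Let $g=1-\rho\le1/2$. Let $E_j$ denote integration against $\mu_j$, and put $h_0=h-E_jh$.

The operator $K_j-E_j$ has a kernel bounded by $\kappa$ in absolute value, so its $L^1\to L^2$ norm is at most $\kappa$. Its $L^2\to L^2$ norm is at most $\rho$. Since $1/p=\vartheta+(1-\vartheta)/2$, the Riesz–Thorin theorem bounds its squared $L^p\to L^2$ norm by

$$\kappa^{2\vartheta}\rho^{2(1-\vartheta)}\le\rho^2(2\kappa)^{2\vartheta}\le e^{-2g+g/4}\le1-g.$$

The last inequality holds at $g=0$ and at $g=1/2$, and hence in between by convexity.

The operator $R_j-K_j$ annihilates constants and has a kernel bounded by $\kappa$ in absolute value. Thus $s\|(R_j-K_j)h\|^2\le(g/2)\|h_0\|_1^2$. Stationarity gives $\|K_jh\|^2=(E_jh)^2+\|(K_j-E_j)h_0\|^2$. Therefore

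$$\|S_jh\|^2\le(E_jh)^2+(1-g/2)\|h_0\|_p^2.$$

Since $1-g/2\le1-2\vartheta\le p-1$, part 1 follows from (I).

For part 2, note that $S_j1=(1,0)$ and that $K_j$ preserves means. For mean-zero $h$, we have $\|S_jh\|^2\le(\rho^2+g/2)\|h\|^2\le\rho\|h\|^2$.

For part 3, let $b$ range over sets of units and put

$$Q_b=\bigotimes_{j\in b}(R_j-K_j)\otimes\bigotimes_{j\notin b}K_j.$$

Then $P_a=\sum_{b\subseteq a}Q_b$ and $\|Sf\|^2=\sum_bs^{|b|}\|Q_bf\|^2$. By the Cauchy–Schwarz inequality,

$$(P_af)^2\le\Big(\sum_{b\subseteq a}s^{-|b|}\Big)\sum_{b\subseteq a}s^{|b|}(Q_bf)^2\le(1+1/s)^m\sum_{b}s^{|b|}(Q_bf)^2.$$

The right side does not depend on $a$, and $(1+1/s)^m\le C^2$. Maximize over $a$ and integrate. □

*Proof of Lemma 3.1.* In case (F), the first claim follows from Lemma A.1 and (II).

In case (N), let $h=e^Lf$. Then

$$Mf(x)\le|h(x)|+\Big(\sum_j(h(x^j)-h(x))^2\Big)^{1/2}.$$

By reversibility, $\langle h,-Lh\rangle=\frac12\sum_jE_\mu[c_j(x)(h(x^j)-h(x))^2]$. By the spectral theorem and the bound $ze^{-z}\le1/2$, this is at most $\frac12\|e^{L/2}f\|^2$. Hence $\|Mf\|\le(1+c^{-1/2})\|e^{L/2}f\|$. The dual of (III) at $t=1/2$ gives $\|e^{L/2}f\|\le\|f\|_p$.

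For the second claim, take $r\ge2$. Jensen's inequality gives $(Mf)^{r/p}\le M(|f|^{r/p})$. Applying the first claim to $|f|^{r/p}$ yields

$$\|Mf\|_{2r/p}\le C^{p/r}\|f\|_r.\tag{A.1}$$

Apply (A.1) in turn with $r=r_0,\dots,r_{t-1}$. The exponents of $C$ sum to at most $\sum_{i\ge1}(p/2)^i=p/(2-p)$. □

*Proof of Theorem 3.1.* Lemma 3.1 gives the equivalence of the norms. The following properties are immediate from the definitions:

$$|f|\le g\ \Rightarrow\ \|f\|_M\le\|g\|_M,\qquad \|Mf\|_M\le\|f\|_M.\tag{A.2}$$

Together with (3.1), they give

$$\|\Gamma f-\Gamma g\|_M\le\beta\|M(f-g)\|_M\le\beta\|f-g\|_M.\tag{A.3}$$

Since $\Gamma0\in L^2(\mu)$, the operator has a unique fixed point in $L^2(\mu)$, which is the limit of the $k$-period values $\Gamma^k0$. For fixed $J$, the laws $P_a(x,\cdot)$ have uniformly bounded densities. Expected absolute payoffs after the first period are therefore uniformly bounded, and the limit is the value function. This proves part 1.

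For part 2, the contraction property gives $\|\theta-V\|_M\le\|r\|_M/(1-\beta)$. Also, $\|r\|\le\|\Gamma\theta-\Gamma V\|+\|V-\theta\|\le(1+D)\|\theta-V\|$.

Let $P^\theta f(x)=E[P_{a_\theta(x,\varepsilon)}f(x)]$. The function $V^\theta$ is the fixed point of $f\mapsto\Gamma\theta+\beta P^\theta(f-\theta)$. This map also satisfies (3.1) and sends $\theta$ to $\Gamma\theta$. Hence $\|\theta-V^\theta\|_M\le\|r\|_M/(1-\beta)$, which gives the first bound on $V-V^\theta$. For the second bound,

$$|V-V^\theta|=|\Gamma V-\Gamma\theta+\beta P^\theta(\theta-V)+\beta P^\theta(V-V^\theta)|\le2M(\theta-V)+\beta M(V-V^\theta).$$

Take $\|\cdot\|_M$ of both sides and use (A.2).

For part 3, (3.1) gives $|\Gamma^k\theta-V|\le\beta^kM^k(\theta-V)$. Every function satisfies $\max|f|\le\kappa^{J/r_k}\|f\|_{r_k}$, and $r_k\ge J$. Now apply Lemma 3.1. □

**Lemma A.2.** *Suppose that Assumptions A.1–A.4 hold, and fix $f\in L^2(\mu)$. With probability at least $1-\alpha$, the regression has full rank and:*

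1. *$\|(\hat\Pi-\Pi)(\Gamma\theta-\Gamma\theta')\|\le\frac25\eta\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$;*
2. *$\|(\hat\Pi-\Pi)f\|\le\eta\|f\|/(2D)$.*

*Proof.* Let $\hat E$ denote the sample average, and let $W=(W_1,\dots,W_n)^\top$. Define

$$\hat\Sigma=\hat E[WW^\top],\qquad \Phi_\theta=E_\mu[W(P^\theta W)^\top],\qquad \hat\Phi_\theta=\hat E[W(P^\theta W)^\top].$$

Matrix norms are spectral norms. Lemma 3.1 gives $\|\Phi_\theta\|\le D$. Put

$$\xi=\max\Big\{\|\hat\Sigma-I\|,\ \sup_{\theta\in\Theta}\|\hat\Phi_\theta-\Phi_\theta\|\Big\}.$$

*Step 1: a bound on $\xi$.* Each entry of $\hat\Sigma-I$ has mean absolute value at most $B^2/\sqrt N$.

Now consider entry $(i,l)$ of $\hat\Phi_\theta-\Phi_\theta$. Attach an independent shock vector to each sampled state. By Jensen's inequality, it suffices to bound the empirical process indexed by the functions

$$(x,\varepsilon)\mapsto W_i(x)\,P_{a_\theta(x,\varepsilon)}W_l(x),\qquad\theta\in\Theta.$$

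These have envelope $|W_i|\,MW_l$. Its $L^2$ norm is at most $DB^2$, because $\|MW_l\|_4^2\le\|M(W_l^2)\|\le DB^2$.

On a given sample, the $N$ chosen actions are determined by the signs of $k=N|A|(|A|-1)/2$ affine functions of the $n$ coefficients of $\theta$. Counting zero as a sign, there are at most $\sum_{j\le n}2^j\binom kj\le(2k+1)^n\le(N|A|^2)^n$ sign patterns. Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum by

$$2DB^2\sqrt{\frac{2\ln\big(2(N|A|^2)^n\big)}N}\le4DB^2\sqrt{\frac{n\ln(2N|A|)}N}.$$

Summing over the $n^2$ entries gives $E\xi\le5DB^2n^{5/2}\sqrt{\ln(2N|A|)/N}$. By Assumption A.4 and Markov's inequality, $\xi\le\eta/(10D)$ with probability at least $1-\alpha/2$. On this event, $\|\hat\Sigma^{-1}\|\le2$.

*Step 2: part 1.* Write $\theta-\theta'=W^\top v$ and $\theta_\tau=\theta'+\tau(\theta-\theta')$. For fixed $(x,\varepsilon)$, the maximum in (2.1) at $\theta_\tau$ is piecewise linear in $\tau$. Except at finitely many points, its slope is that of the maximizing action. Hence

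$$\Gamma\theta-\Gamma\theta'=\beta\int_0^1P^{\theta_\tau}(\theta-\theta')\,d\tau.$$

The function in part 1 therefore has coefficient vector

$$\beta\int_0^1\hat\Sigma^{-1}\big[(\hat\Phi_{\theta_\tau}-\Phi_{\theta_\tau})+(I-\hat\Sigma)\Phi_{\theta_\tau}\big]v\,d\tau.$$

Its length is at most $2\xi(1+D)|v|\le\frac25\eta|v|$.

*Step 3: part 2.* The coefficient vector of $(\hat\Pi-\Pi)f$ is $\hat\Sigma^{-1}Z$, where $Z=\hat E[W(f-\Pi f)]$. Each function $W_i(f-\Pi f)$ has mean zero, and its $L^{4/3}$ norm is at most $B\|f\|$ by Hölder's inequality. By (IV) with $r=4/3$, $E|Z|\le2nB\|f\|N^{-1/4}$. By Assumption A.4 and Markov's inequality, $2|Z|\le\eta\|f\|/(2D)$ with probability at least $1-\alpha/2$. □

*Proof of Theorem 3.2.* Let $\theta^*=\Pi V$ and $r^*=\Gamma\theta^*-\theta^*$. Work on the event of Lemma A.2 for $f=r^*$. Define

$$\sigma=(1-\beta)/4,\qquad [f]=\|Mf\|_M,\qquad \|f\|_*=[f]+\sigma\|f\|.$$

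Then $D\eta\le\sigma$ and $\sigma\|f\|\le\|f\|_*\le\frac54D\|f\|$.

Take $\theta,\theta'\in\Theta$, and put $\Delta=\theta-\theta'$ and $F=\Gamma\theta-\Gamma\theta'$. By (A.2) and (A.3), both $\|F\|$ and $[F]$ are at most $\beta[\Delta]$. By (3.2), $[F-\Pi F]\le D\eta\|F\|\le\sigma[\Delta]$. Since $\hat\Pi F=\Pi F+(\hat\Pi-\Pi)F$, Lemma A.2 gives

$$[\hat\Pi F]\le(\beta+\sigma)[\Delta]+\tfrac25D\eta\|\Delta\|,\qquad \|\hat\Pi F\|\le[\Delta]+\tfrac25\eta\|\Delta\|\le\|\Delta\|_*.\tag{A.4}$$

Because $\frac25\eta(D+\sigma)\le\sigma/2$, it follows that

$$\|\hat\Pi F\|_*\le(\beta+2\sigma)[\Delta]+\tfrac\sigma2\|\Delta\|\le\tfrac{1+\beta}2\|\Delta\|_*.$$

Thus $\hat\Pi\Gamma$ is a contraction on $\Theta$, which proves part 1.

Next, $\Pi r^*=\Pi(\Gamma\theta^*-\Gamma V)$ and $\|\Gamma\theta^*-\Gamma V\|\le\|M(\theta^*-V)\|\le\eta e$. Hence $\|\Pi r^*\|\le\eta e$ and $\|r^*\|\le2e$. Lemma A.2 then gives

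$$\|\hat\Pi\Gamma\theta^*-\theta^*\|=\|\hat\Pi r^*\|\le2\eta e.$$

By the contraction property, $\|\hat\theta-\theta^*\|_*\le5D\eta e/(1-\beta)$. By (A.4) and (3.2),

$$\|\hat\theta-\theta^*\|\le\|\hat\theta-\theta^*\|_*+2\eta e,\qquad \|M(\hat\theta-V)\|\le\|\hat\theta-\theta^*\|_*+\eta e.$$

Part 2 follows. □

*Proof of Theorem 3.3.* Part 1. Take $f\perp\Theta$, and let $f=\sum_bf_b$ be its Hoeffding decomposition. Here $f_b$ depends only on the units in $b$ and has mean zero in each of them. By part 2 of Lemma A.1, the vectors $Sf_b$ are mutually orthogonal, and $\|Sf_b\|\le\rho^{|b|/2}\|f_b\|$. This handles $|b|>d$. Also $f_\emptyset=0$.

Suppose $1\le|b|\le d$, and let $\Pi_j$ be the projection onto $H_j$. Then $f_b=(I-\otimes_{j\in b}\Pi_j)f_b$. This operator telescopes into $|b|$ tensor products of projections, each containing one factor $I-\Pi_j$. On mean-zero functions, $\|S_j(I-\Pi_j)\|\le\omega\sqrt{1+4s}\le2\omega$. All other factors have norm at most one. Hence $\|Sf_b\|\le2d\omega\|f_b\|$. Sum the squares and apply part 3 of Lemma A.1.

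Part 2. Let $H_j$ contain all mean-zero functions, so that $\omega=0$. Set

$$\eta=\frac{\delta(1-\beta)^2}{6D^2},\qquad d=\Big\lceil\frac{2\ln(C/\eta)}{\ln(1/\rho)}\Big\rceil.$$

Each unit has at most $\kappa$ states, and its orthonormal functions are bounded by $\sqrt\kappa$. Assumption A.3 therefore holds with $n\le(J\kappa)^d$ and $B\le\kappa^{d/2}$. Since $1/\eta\le2^{d/2}$ and $|A|\le(J+1)^m$, Assumption A.4 holds for some $N\le(2J)^{O(d)}$.

The constant function $E\max_a\varepsilon(a)/(1-\beta)$ has a residual of norm at most $U$. Theorem 3.1 thus gives $e\le DU/(1-\beta)$, and Theorem 3.2 completes the proof. □

*Proof of Theorem 3.4.* Let $\mu_1$ be the stationary law of one unit, and let $1/\kappa$ be its smallest probability. The difference $\|h\|^2-\|Kh\|^2$ is the mean conditional variance of $h$. Consequently,

$$\rho(K)=1\iff\text{some nonconstant } h \text{ is constant on the support of each } K(y,\cdot).\tag{A.5}$$

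*Upper bounds.* Take $\nu=\mu$. The proof of Theorem 3.1 shows that $\Lambda_J\le2\sup_t\|M^t\|_{2\to2}$. In case 1, apply Lemma 3.1. In case 3, use $\|M^tf\|\le\max|f|\le\kappa^{J/2}\|f\|$.

In case 2, some power $K^k$ has only positive entries, so $\rho(K^k)<1$ by (A.5). Lemma A.1, applied to $K^k$, gives $\|K^k\|_{p\to2}\le1$ for some $p<2$. Now

$$M^kf\le\sum_{a_1,\dots,a_k}P_{a_1}\cdots P_{a_k}|f|.$$

Each term is a tensor product in which at most $k$ factors differ from $K^k$. Those factors are Markov kernels, so their $L^p\to L^2$ norms are at most $\kappa$. By (II), $\|M^k\|_{p\to2}\le((J+1)\kappa)^k$. The iteration (A.1) applies to $M^k$ and bounds all its powers by $J^{O(1)}$. The remaining steps, fewer than $k$, cost at most $(J+1)\kappa$ each.

*Lower bounds.* Let $Z\subseteq X$ be a random set with $\Pr(x\in Z)\le w$ for every $x$. Take $u(x,a)=1\{x\in Z\}$ and $\theta=0$. The residual is the indicator of $Z$. The induced rule never replaces, so $(1-\beta)E_\mu V^\theta=\mu(Z)$. Average (3.3) over $Z$. For any $\nu$, Jensen's inequality gives $E\sqrt{\nu(Z)}\le\sqrt w$. Therefore

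$$\Lambda_J\ge\frac{(1-\beta)E_ZE_\mu V-w}{\sqrt w}.\tag{A.6}$$

*Case 2.* By (A.5), there is a nonempty proper subset $Y'$ of unit states with $K(y,Y')\in\{0,1\}$ for all $y$. Passing to its complement if necessary, assume $R(Y')\ge1/2$. Let $Y=\{y:K(y,Y')=1\}$, so that $\mu_1(Y)=\mu_1(Y')<1$. For $z$ uniform modulo $J$, use the checksum set, familiar from coding theory,

$$Z=\Big\{x:\sum_jj\,1\{x_j\in Y'\}\equiv z\pmod J\Big\},\qquad w=1/J.$$

Given the initial state $x$, let $j^*\in\{1,\dots,J\}$ be congruent to $z-\sum_jj\,1\{x_j\in Y\}$. It is uniform and independent of $x$. If $x_{j^*}\notin Y$, replacing unit $j^*$ leads into $Z$ with probability at least $1/2$. With $\beta=1/2$, the numerator in (A.6) is thus at least $(1-\mu_1(Y))/8-1/J$.

*Case 3.* Let $q\ge2$ be the period, and let $\phi(y)\in\mathbb Z_q$ be the cyclic class of $y$. For $z$ uniform on $\mathbb Z_q^J$, let $Z$ be the set on which $\phi(x_j)-z_j$ is the same for all $j$. Then $w=q^{1-J}$.

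Say that unit $j$ is on schedule at date $t$ if $\phi(x_j)=z_j+t$. A unit on schedule stays so while it is left alone. Fix a class to which $R$ gives positive probability. A replacement timed for that class puts a unit on schedule with at least that probability. Treating the units one at a time, the agent enters $Z$ permanently in finite expected time. As $\beta\to1$, the numerator in (A.6) tends to $1-w$.

*Last statement.* Let each unit take values in $\{0,1\}$ and switch with probability $(1+\rho)/2$ in each period. Let a replacement set the unit to $0$. Then $\rho(K)=\rho$ and $\kappa=2$. Draw $z$ uniformly from $\{0,1\}^\ell$. Let $Z$ contain the states whose first $\ell$ coordinates differ from $z$, or from its complement, in at most $\ell/4$ places. By Hoeffding's inequality, we may take $w=2e^{-\ell/8}\le1/4$.

The agent replaces each of the first $\ell$ units once every $2\ell$ periods, at a date whose parity puts it on the schedule $x_j\equiv z_j+t\pmod 2$. After the first cycle, each such unit is off schedule with probability at most $\ell(1-\rho)\le1/8$. By Markov's inequality, the state lies in $Z$ with probability at least $1/2$. Letting $\beta\to1$ in (A.6) gives $\Lambda_J\ge1/(4\sqrt w)\ge e^{\ell/16}/6$. □

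*Proof of Theorem 4.1.* The function $f_t^i$ depends only on the samples for later dates. Conditional on those samples, part 2 of Lemma A.2, which does not involve the payoffs, applies to it. With probability at least $1-HT\alpha$, it applies for every $(i,t)$.

Fix $i$ and drop it from the notation. Put $g_t=\theta_t-f_t$, with $f_{T+1}=g_{T+1}=0$. By (3.2) and Lemma 3.1,

$$\|Mg_t\|\le\|M(f_t-\Pi f_t)\|+D\|(\hat\Pi-\Pi)f_t\|\le2\eta\|f_t\|.$$

By construction,

$$|f_t|\le\max_a|u_t(\cdot,a)|+E\max_a|\varepsilon(a)|+\beta Mf_{t+1}+Mg_{t+1}.$$

Thus (A.2) gives $\|f_t\|_M\le D\bar U+(\beta+2D\eta)\|f_{t+1}\|_M$. Since $2D\eta\le(1-\beta)/2$, we obtain $\|f_t\|\le2D\bar U/(1-\beta)$ for all $t$.

Let $v_t$ stand for either $V_t$ or $\bar V_t$. In both cases $v_t=\Gamma_tv_{t+1}$ for an operator $\Gamma_t$ that satisfies (3.1). For $\bar V_t$ at the player's own dates, $\Gamma_t$ is her Bellman operator. Otherwise it evaluates the rule $a_t$. In every case $\Gamma_t\theta_{t+1}=f_t$, because $a_t$ is optimal for the mover given her approximation. Hence

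$$|v_t-f_t|\le\beta M(v_{t+1}-f_{t+1})+Mg_{t+1}.$$

Backward induction from $v_{T+1}=0$ gives $\|v_t-f_t\|_M\le4D^2\bar U\eta/(1-\beta)^2$. Add the bounds for $V_t$ and $\bar V_t$. □

*Proof of Theorem 5.1.* For $h\ge0$ and any strategy, the expectation of $h$ at date $t$ is at most $E_\mu M^th\le D\|h\|$. At each $\pi$, the error in the $i$th log choice probability is at most $2M(\hat\theta_\pi-V_\pi)(x_i)$. The two criteria therefore differ at $\pi$ by at most $2D\delta$ in mean absolute value. Summing over the grid and applying Markov's inequality, their largest difference is at most $2DG\delta/\alpha$ with probability at least $1-\alpha$. On that event, the maximizer of one criterion comes within twice this amount of maximizing the other. □
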